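\documentclass[letterpaper]{article}

\usepackage{times}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pure Price of Anarchy for Generalized Second Price Auction with Four Slots: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Generalized Second Price auction (GSP) is a standard mechanism for sponsored search. For advertisers who never bid above their values, Ding, Wu, Qin and Liu found its pure Price Of Anarchy (POA) to be $1.259\ldots$ in two settings: (1) there are four ad slots, and (2) there are $n\geq3$ slots and the advertisers are ranked in the order $(2,3,\ldots,n,1)$. We give short, self-contained proofs of both results. One convexity inequality determines the constant and gives the upper bound in (2) at once. Together with one elementary estimate it also gives the upper bound in (1), with no separate optimization for each permutation and no appeal to the three-slot theorem.
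\end{abstract}

\section{Introduction}
In the Generalized Second Price auction (GSP), a search engine gives its ad slots to advertisers in the order of their bids, and charges each advertiser the next bid for every click. An equilibrium may put the advertisers in the wrong order. The pure Price of Anarchy (POA) measures how much welfare this can cost. All results below assume that nobody bids above their value.

Paes Leme and Tardos \cite{PT} showed that the pure POA is $1.25$ for two slots and at most $1.618$ in general. Caragiannis et al.\ \cite{CKKK,journal} lowered the general bound to $1.282$. For three slots the exact value is $1.25913\ldots$, usually abbreviated to $1.259$ \cite{LP,CKKK}. Ding, Wu, Qin and Liu \cite{DWQL} obtained the same value for four slots, and for the permutation $(2,3,\ldots,n,1)$ with $n\geq3$. Their four-slot proof enumerates the permutations. It writes out the case $(2,3,1,4)$, which reduces to the three-slot theorem, and omits the others as similar. Their second proof is an induction on $n$ with a recursive case distinction.

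We derive both theorems from one inequality, Lemma~\ref{lem:chain}, whose proof is the only optimization in this paper. The second theorem then needs no cases and no induction. For the first, three short cases cover all $24$ permutations.

\section{Preliminaries}
There are $n$ advertisers with values $1=v_1\geq\cdots\geq v_n\geq0$, and $n$ slots with click-through rates $1=\alpha_1\geq\cdots\geq\alpha_n\geq0$. Bids are conservative: $0\leq b_i\leq v_i$. A bid vector \emph{admits} a permutation $\pi$ if $b_{\pi(1)}\geq\cdots\geq b_{\pi(n)}$; thus ties may be resolved in any order. Slot $j$ goes to advertiser $\pi(j)$, whose value and bid we denote by
\[
w_j=v_{\pi(j)},\qquad \beta_j=b_{\pi(j)}.
\]
This advertiser has utility $\alpha_j(w_j-\beta_{j+1})\geq0$, where $\beta_{n+1}=0$. The welfare and the loss are
\[
W=\sum_j\alpha_jw_j,\qquad L=\sum_j\alpha_jv_j-W.
\]
Let $POA_n(\pi)$ be the supremum of $1+L/W$ over all instances and all pure Nash equilibria with outcome $\pi$, and let $POA_n=\max_\pi POA_n(\pi)$.

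Every equilibrium satisfies
\begin{align}
\alpha_j(w_k-\beta_j)&\leq\alpha_k(w_k-\beta_{k+1}) &&(j\leq k),\label{up}\\
\alpha_k(w_j-\beta_{k+1})&\leq\alpha_j(w_j-\beta_{j+1}) &&(j<k).\label{down}
\end{align}
These say that nobody gains by moving up or down, and ties do not affect them. Indeed, if a left side is positive, then bidding just above the price in it wins that slot or a better one, at no higher price.

Summation by parts gives
\begin{equation}\label{loss}
L=\sum_{j<n}d_jD_j,\qquad\text{where}\quad d_j=\alpha_j-\alpha_{j+1},\quad D_j=\sum_{i\leq j}(v_i-w_i).
\end{equation}

The polynomial $z^4+z^3-2z^2-3z+2$ decreases strictly from $2$ to $-1$ on $[0,1]$. Let $s=0.55079\ldots$ be its root there, and put
\begin{equation}\label{eps}
\eps=s^3+s^4=2s^2+3s-2=0.25913\ldots.
\end{equation}
We write $z^+=\max(z,0)$.

\section{Pure POA of GSP with Four Slots}
Our goal in this section is the main theorem of \cite{DWQL}.

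\begin{theorem}\label{thm:four}
For conservative advertisers, $POA_4=1+\eps=1.25913\ldots$.
\end{theorem}

We use two lemmas. The first bounds the gain from moving one advertiser to the top.

\begin{lemma}\label{lem:chain}
Let $a_1\geq\cdots\geq a_k\geq0$ and $x,y_1,\ldots,y_{k-1}\geq0$ satisfy $a_j(x-y_j)\leq a_kx$ for all $j<k$. Then
\[
\sum_{j<k}(a_j-a_{j+1})(x-y_j)^+\leq\eps\Bigl(a_kx+\sum_{j<k}a_jy_j\Bigr).
\]
\end{lemma}
\begin{proof}
If $a_k=0$, the left side vanishes. Otherwise scale so that $a_k=1$. Then $(x-y_j)^+\leq x/a_j$ and $a_jy_j\geq(a_j-1)x$, so it suffices to show
\[
F:=\eps+\sum_{j<k}\Bigl(\frac{a_{j+1}}{a_j}-1+\eps(a_j-1)\Bigr)\geq0 .
\]
Appending $1$'s to the sequence does not change $F$, so assume $k\geq3$. The function $F$ is convex in the variables $t_j=\log a_j\geq0$, $j<k$. Take its tangent plane at
\[
a_1=s/\eps,\qquad a_2=s^2/\eps,\qquad a_3=\cdots=a_k=1.
\]
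At this point $a_2/a_1=s$ and $a_3/a_2=s+s^2$. Hence $F=2s^2+3s-2-\eps=0$, and
\[
\frac{\partial F}{\partial t_1}=-s+s=0,\qquad
\frac{\partial F}{\partial t_2}=s-(s+s^2)+s^2=0.
\]
For $3\leq j<k$ the point has $t_j=0$ and $\partial F/\partial t_j\geq s+s^2-1+\eps>0$. So the tangent plane is nonnegative whenever all $t_j\geq0$, and $F$ lies above it.
\end{proof}

Fix an equilibrium and a slot $l$, and let $q=\beta_{l+1}$. By \eqref{up}, Lemma~\ref{lem:chain} applies with $k=l$, $a_j=\alpha_j$, $x=w_l-q$ and $y_j=\beta_j-q$. Since $\beta_j\leq w_j$, we obtain, for any $n$,
\begin{equation}\label{top}
\sum_{j<l}d_j(w_l-\beta_j)^+\leq\eps\sum_{j\leq l}\alpha_j(w_j-q).
\end{equation}
This bound leaves a welfare of $q$ per click unused. The second lemma spends it on the loss below slot $l$.

\begin{lemma}\label{lem:tail}
In an equilibrium with $n=4$, let $i<l\leq3$ and $q=\beta_{l+1}$. Then
\[
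T:=d_l(w_4-w_i)^++(\alpha_{l+1}-\alpha_4)(w_4-q)^+
\leq\frac{\alpha_4w_4+(\alpha_1+\alpha_2+\alpha_3)q}{4}.
\]
\end{lemma}
\begin{proof}
Note that $w_i\geq\beta_l\geq q$. We may assume $x:=w_4-q>0$, since otherwise $T=0$. Put $\lambda=(w_4-w_i)^+/x\in[0,1]$. For $k=4$, inequality \eqref{up} reads $(\alpha_j-\alpha_4)x\leq\alpha_4q+\alpha_j(\beta_j-q)$. Therefore
\[
T=\lambda(\alpha_l-\alpha_4)x+(1-\lambda)(\alpha_{l+1}-\alpha_4)x
\leq\alpha_4q+\lambda\alpha_l(\beta_l-q).
\]
By \eqref{down}, $\beta_{i+1}\geq\beta_l$ and the AM--GM inequality,
\[
4\alpha_l(w_i-q)(\beta_l-q)\leq4\alpha_i(w_i-\beta_l)(\beta_l-q)\leq\alpha_i(w_i-q)^2.
\]
Thus $4\alpha_l(\beta_l-q)\leq\alpha_i(w_i-q)$; if $w_i=q$, both sides are zero. As $w_i-q=(1-\lambda)x$ whenever $\lambda>0$, we get
\[
4T\leq4\alpha_4q+\lambda(1-\lambda)\alpha_ix .
\]
If $\alpha_i\leq2\alpha_4$, the last term is at most $\alpha_4x$, so $4T\leq\alpha_4w_4+3\alpha_4q$. If $\alpha_i>2\alpha_4$, then $4\alpha_4\leq\alpha_1+\alpha_2+\alpha_3$, and the last term is at most $\alpha_i(w_4-w_i)^+\leq\alpha_4w_4$ by \eqref{up}. Either way the claim follows.
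\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We begin by showing that $L\leq\eps W$ in every equilibrium.

\medskip
\textbf{Case 1}: advertisers $1$ and $2$ hold the last two slots.

Let $k\in\{3,4\}$ be the slot of advertiser $1$. Put $A=v_1-\beta_1$ and $B=v_2-\beta_2$. Then $D_1\leq A$ and $D_2\leq A+B$. Advertisers $3$ and $4$ hold the first two slots, so $\beta_2\leq v_4$ and $\beta_1\leq v_2$. Hence $D_3=w_4-v_4$ is at most $B$ if $k=3$, and at most $A+B$ if $k=4$. By \eqref{loss},
\[
L\leq(\alpha_1-\alpha_k)A+(\alpha_2-\alpha_4)B.
\]
By \eqref{up} we have $\alpha_1A\leq\alpha_kv_1$. We also have $\alpha_2B\leq\alpha_4v_2$, because $(\alpha_2-\alpha_4)v_2\leq(\alpha_2-\alpha_4)w_4\leq\alpha_2\beta_2$. Lemma~\ref{lem:chain}, applied to the sequences $(\alpha_1,\alpha_k)$ and $(\alpha_2,\alpha_4)$, now gives
\[
L\leq\eps(\alpha_kv_1+\alpha_1\beta_1)+\eps(\alpha_4v_2+\alpha_2\beta_2)\leq\eps W.
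\]

\textbf{Case 2}: $\pi(2)<\pi(3)<\pi(4)$.

Let $k=\pi(1)$. Each advertiser $j<k$ holds slot $j+1$, and each $j>k$ holds slot $j$. For $j<k$, inequality \eqref{up} gives $\alpha_1(v_j-v_k)\leq\alpha_{j+1}v_j$, that is, $v_j(\alpha_1-\alpha_{j+1})\leq v_k\alpha_1$. So Lemma~\ref{lem:chain} applies with the roles of values and rates exchanged: $a_j=v_j$, $x=\alpha_1$, $y_j=\alpha_{j+1}$. It gives
\[
L=\sum_{j<k}(v_j-v_{j+1})(\alpha_1-\alpha_{j+1})
\leq\eps\Bigl(v_k\alpha_1+\sum_{j<k}v_j\alpha_{j+1}\Bigr)\leq\eps W.
\]

\textbf{Case 3}: all other permutations.

Since we are not in Case 1, for each $j$ at most one of the advertisers $1,\ldots,j$ lies below slot $j$. So $D_j$ is zero or a single difference of two values, and
\begin{equation}\label{single}
D_j\leq\bigl(\max_{m>j}w_m-\min_{m\leq j}w_m\bigr)^+ .
\end{equation}
Let $l\in\{2,3,4\}$ minimize $\pi(l)$, and let $q=\beta_{l+1}$. By \eqref{single}, $D_j\leq(w_l-\beta_j)^+$ for $j<l$. If $l=4$, then \eqref{top} already gives $L\leq\eps W$.

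Suppose $l\leq3$. Since we are not in Case 2, $w_4$ is the largest value below slot $l$. Choose $i<l$ with $w_i$ smallest. As $w_l\geq w_4$, inequality \eqref{single} gives $D_l\leq(w_4-w_i)^+$. If $l=2$, it also gives $D_3\leq(w_4-q)^+$. Hence $\sum_{j\geq l}d_jD_j\leq T$. By \eqref{top}, Lemma~\ref{lem:tail} and $\eps>1/4$,
\[
L\leq\eps\Bigl(\sum_{j\leq l}\alpha_j(w_j-q)+\alpha_4w_4+(\alpha_1+\alpha_2+\alpha_3)q\Bigr)\leq\eps W,
\]
where the last step uses $q\leq w_3$. This proves the upper bound.

\medskip
For the lower bound we take the three-slot instance of \cite{LP,journal}, padded as in \cite{DWQL}. Put $c=s^2+s^3=0.470\ldots$ and
\[
\boldsymbol\alpha=(1,s,c,c),\qquad \boldsymbol v=(1,\,1-c,\,1-c/s,\,0),\qquad \boldsymbol b=(0,v_2,v_3,0).
\]
Advertiser $1$ would earn exactly $c$ in every slot. Advertiser $2$ earns $v_2-v_3>0.38$, and would earn at most $sv_2<0.30$ lower down. Advertiser $3$ has slot $2$ for free, while slot $1$ costs more than $v_3$. An advertiser of value zero cannot gain. So $\boldsymbol b$ is an equilibrium. Its welfare is $W=1+s-c$, and by \eqref{loss} and \eqref{eps},
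\[
L=(1-s)c+(s-c)c/s=c(2-2s-s^2)=c(s+s^2-\eps)=\eps W.\qedhere
\]
\end{proof}

\emph{Remark}: The substitution that starts the proof of Lemma~\ref{lem:chain} appears in \cite{LP,DWQL}, where it is made in the welfare ratio. Making it in a linear inequality avoids any question about the monotonicity of that ratio. Passing to logarithms is the standard device of geometric programming \cite{DPZ}. Case 2 extends the observation in \cite{LP} that the two three-slot cycles lead to the same maximum.

Downward deviations enter the upper bound only once, in Lemma~\ref{lem:tail}. The following variant of an example in \cite{DWQL} shows that they are needed.

\medskip\noindent\textbf{Example}
Take $\boldsymbol\alpha=(1,0.57,0.47,0.19)$, $\boldsymbol v=(1,0.53,0.25,0.18)$ and $\pi=(2,4,1,3)$. The conservative bids $\boldsymbol\beta=(0.53,0.18,0.18,0)$ satisfy \eqref{up}, but $1+L/W=1.4538/1.1501>1.264$.

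\section{Pure POA of the Cyclic Permutation for $n\geq3$}
Lucier and Paes Leme \cite{LP} conjectured that $\pi_n=(2,3,\ldots,n,1)$ is a worst permutation for every $n$; we do not settle this conjecture. They also stated the value of $POA_n(\pi_n)$. Ding et al.\ \cite{DWQL} pointed out a missing hypothesis in that argument and gave an inductive proof. The value follows directly from \eqref{top}.

\begin{theorem}
For conservative advertisers and $n\geq3$, with ties resolvable in any order, $POA_n(\pi_n)=1+\eps=1.25913\ldots$.
\end{theorem}
\begin{proof}
Under $\pi_n$ we have $D_j=v_1-v_{j+1}=w_n-w_j\leq w_n-\beta_j$ for $j<n$. So \eqref{loss} and \eqref{top}, with $l=n$ and $q=0$, give $L\leq\eps W$.

For equality, keep the first three coordinates of the instance in the proof of Theorem~\ref{thm:four}, and set $\alpha_j=c$ and $v_j=b_j=0$ for $4\leq j\leq n$. These bids admit $\pi_n$. The same verification shows that they form an equilibrium with $L=\eps W$.
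\end{proof}

\end{document}
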